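# Bayes-Optimal In-Context Benign Overfitting: A Memory-Token Model of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pretrained on $M$ tasks can answer a prompt by retrieving a stored task or by learning from the demonstrations. The optimal rules for these two modes differ, and the pretraining loss favors the first. We prove that one trained model can nevertheless attain both Bayes risks.

The model passes a normalized summary of the context through a softmax layer with identity query and key maps, a scalar output gain, and $P$ learned memory tokens of bounded norm. The summary comes from a trainable encoder, chosen from a class of $o(M)$ bits that can approximate the direction of the posterior mean. We work in a high-dimensional limit, under concentration assumptions that we verify for Gaussian linear regression and Dirichlet Markov chains. We study global near-minimizers of the pretraining loss with vanishing weight decay on the tokens.

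If $P\ge M$ and the decay is not exponentially small in the inverse temperature, the excess risk on pretraining tasks vanishes, while the risk on novel tasks tends to the Bayes risk $\Delta>0$. If $P/M\to\alpha<1$, the limits are $(1-\alpha)\Delta$ and $\Delta$. For regression, the condition on the decay is sharp. The reason is that a memory token must outscore the summary's attention to itself, and this takes the least norm when the summary points along the posterior mean.

## 1 Introduction

In-context learning (ICL) is the ability of a frozen model to answer a query from demonstrations placed in its prompt (Brown et al., 2020). When pretraining uses a finite pool of tasks drawn from a prior, a model can succeed in two ways (Pan et al., 2023).

- **Retrieval (in-distribution, ID).** The prompt is new, but its task belongs to the pool. The best rule identifies that task and recalls it.
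- **Learning (out-of-distribution, OOD).** The task is a fresh draw from the prior. The best rule is the posterior mean, which for Gaussian regression is the ridge estimator.

In controlled studies the two modes tend to displace each other. Transformers retrieve when the pool is small and learn when it is large (Raventós et al., 2023), and learning can fade as training continues (Singh et al., 2023). Recent theories describe learning as a stage that ends when memorization takes over (Turnbull & Simon, 2026; Cagnetta & Christensen, 2026).

The paper *In-Context Benign Overfitting: A Feature-Selection Model in In-Context Linear Regression*, cited here as [FS], proposed that large models can escape this tradeoff. It supported the proposal with risk curves for a Gaussian surrogate of linear attention. That model cannot express the optimal retrieval rule, so its memorization is partial. The strongest form of the question therefore remains: *can a model memorize its pretraining tasks completely and still learn new tasks optimally?* The difficulty is that once retrieval is exact, the training loss no longer rewards learning.

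**Contributions.** We answer this question positively in a softmax model. Throughout, risks are measured above the label noise, the zero predictor has limiting risk $1$, and $\Delta$ is the limiting Bayes risk on novel tasks.

> **Definition 1.** *A sequence of models pretrained on a finite pool exhibits Bayes-optimal in-context benign overfitting if its ID risk tends to $0$ and its OOD risk tends to $\Delta$, where $\Delta>0$.*

Our model computes a unit vector from the context. This vector attends to itself and to $P$ memory tokens at inverse temperature $\beta$. The encoder, the tokens and an output gain are trained jointly, with weight decay $\lambda\to0$ on the tokens. Under the assumptions of Section 3, every near-minimizer has the following limits.

| Regime | ID risk | OOD risk |
|---|---|---|
| $P\ge M$, $\ \log(1/\lambda)=o(\beta)$ | $0$ | $\Delta$ |
| $P/M\to\alpha<1$ | $(1-\alpha)\Delta$ | $\Delta$ |
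| $P\ge M$, $\ \log(1/\lambda)/\beta\to t>0$ (regression, large enough norm bound) | $0$ | $\Delta+(1-\Delta)\frac{t^2}{(2+t)^2}$ |

Adding tokens thus improves retrieval linearly until it is perfect, at no cost to learning. In the first regime, many parameter settings fit the pool and generalize suboptimally. Norm minimization selects the optimal learner among them.

The results concern global near-minimizers, and we do not analyze gradient descent. They require identity query and key maps, bounded tokens, and a small encoder class that can approximate the posterior-mean direction. Appendix A discusses related work.

## 2 Problem Setup

**Data Model.** A task is a vector $w\sim\mathcal D_{\rm task}$ in $\mathbb R^d$. A context $C$ is drawn from a law that depends on $w$. Write
$$\hat w=\mathbb E[w\mid C],\qquad \xi=w-\hat w .$$
A model returns a vector $F(C)$ and incurs the loss $\|F(C)-w\|^2$.

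Suppose that an independent query $x_q\sim\mathcal N(0,I_d)$ has label $y_q=\langle w,x_q\rangle+\mathcal N(0,\sigma^2)$. Then this loss is the mean squared error of the prediction $\langle F(C),x_q\rangle$, minus $\sigma^2$. Section 4 gives a second interpretation for Markov chains.

**Training Data.** The pool $w_1,\dots,w_M$ is drawn i.i.d. from $\mathcal D_{\rm task}$. Each pretraining prompt uses a uniformly chosen member of the pool. We first use the expected loss over such prompts. Corollary 1 treats finitely many prompts.

**Learning Model.** An *encoder* $u$ maps contexts to unit vectors. It is chosen from a finite class $\mathcal U$, fixed before the pool is drawn. For example, $\mathcal U$ may be any architecture with finite-precision weights and a normalized output.

For a unit vector $z$, put $m_0=z$ and call it the *self token*. Given memory tokens $m_1,\dots,m_P\in\mathbb R^d$, define
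$$p_k(z)=\frac{e^{\beta\langle z,m_k\rangle}}{\sum_{l=0}^Pe^{\beta\langle z,m_l\rangle}},\qquad A(z)=\sum_{k=0}^Pp_k(z)\,m_k,\qquad F_\theta(C)=\gamma\,A(u(C)).$$
The trainable parameters are $\theta=(u,\gamma,m_1,\dots,m_P)$, subject to $0\le\gamma\le R$ and $\|m_k\|\le R$ for a constant $R$. The choice $\beta=\sqrt d$ is the usual dot-product scaling for embeddings of norm $\sqrt d$.

The two risks are
$$\mathcal L_{\rm ID}(\theta)=\frac1M\sum_{j=1}^M\mathbb E_{C\mid w_j}\|F_\theta(C)-w_j\|^2,\qquad \mathcal L_{\rm OOD}(\theta)=\mathbb E_{w,C}\|F_\theta(C)-w\|^2 .$$
Pretraining minimizes
$$J(\theta)=\mathcal L_{\rm ID}(\theta)+\lambda\,\Omega(\theta),\qquad \Omega(\theta)=\frac1M\sum_{k=1}^P\|m_k\|^2,\qquad\lambda>0.$$
A *near-minimizer* is any random $\hat\theta$, independent of the test draws given the pool, with $J(\hat\theta)\le\min J+o_{\mathbb P}(\lambda)$. We write $\hat u$ and $\hat\gamma$ for its encoder and gain.

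## 3 Limiting ID and OOD Risks

We let $d\to\infty$ with
$$M\to\infty,\qquad \log(dMP)=o(\beta),\qquad \lambda\to0. \tag{1}$$
A sequence $q_d$ is *negligible* if $e^{K\beta}q_d\to0$ for every constant $K$. We write $Z\simeq z$ if $\mathbb P(|Z-z|>\delta)$ is negligible for every fixed $\delta>0$. Such a relation holds *uniformly* over a family if the supremum of these probabilities is negligible.

**Assumption 1** (Concentration). We have $\sup_d\mathbb E\|w\|^4<\infty$ and, for a constant $\rho\in(0,1)$,
$$\|w\|\simeq1,\qquad\|\hat w\|\simeq\rho,\qquad\langle v,w\rangle\simeq0,\qquad\langle v(C),\xi\rangle\simeq0 .$$
The last two relations hold uniformly over unit vectors $v$ and unit-vector-valued functions $v(\cdot)$.

Under this assumption the Bayes risk $\mathbb E\|\xi\|^2$ tends to $\Delta:=1-\rho^2$.

**Assumption 2** (Encoders). We have $\log|\mathcal U|=o(M)$, and some $u^\star\in\mathcal U$ satisfies $\|u^\star(C)-\hat w/\rho\|\simeq0$.

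From here on we assume (1), Assumptions 1 and 2, and $R>1/\rho$.

**Analysis Framework.** The natural way to store task $j$ is as the token $w_j/\gamma$. This token outscores the self token only if $\langle u(C),w_j\rangle>\gamma$. Weight decay favors small tokens and hence a large $\gamma$. It therefore pushes the encoder toward the largest possible correlation with the task. That correlation is $\rho$, and it is attained by $u=\hat w/\rho$.

On a novel task no memory token responds, so the output is $\gamma u=\hat w$. The largest gain that permits retrieval is thus exactly the Bayes-optimal shrinkage. The proofs show that no other use of the tokens does better.

**Theorem 1** (Overparameterized Regime, $P\ge M$). *If $P\ge M$ and $\log(1/\lambda)=o(\beta)$, then every near-minimizer satisfies*
$$\mathcal L_{\rm ID}(\hat\theta)\xrightarrow{\mathbb P}0,\qquad\mathcal L_{\rm OOD}(\hat\theta)\xrightarrow{\mathbb P}\Delta .$$

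**Theorem 2** (Underparameterized Regime). *If $P/M\to\alpha\in[0,1)$, then every near-minimizer satisfies*
$$\mathcal L_{\rm ID}(\hat\theta)\xrightarrow{\mathbb P}(1-\alpha)\Delta,\qquad\mathcal L_{\rm OOD}(\hat\theta)\xrightarrow{\mathbb P}\Delta .$$

Theorem 2 allows $P\gg d$, where the tokens can span the whole space. Even then, sharing tokens among tasks cannot beat one task per token in the limit.

**Theorem 3** (Exponentially Small Decay). *Consider the regression family of Proposition 1 below, with $P\ge M$. If $\log(1/\lambda)/\beta\to t\in(0,\infty)$ and $R>(1+t/2)/\rho$, then every near-minimizer satisfies*
$$\mathcal L_{\rm ID}(\hat\theta)\xrightarrow{\mathbb P}0,\qquad\mathcal L_{\rm OOD}(\hat\theta)\xrightarrow{\mathbb P}\Delta+(1-\Delta)\frac{t^2}{(2+t)^2}.$$

**Corollary 1** (Finitely Many Prompts). *Draw $N$ independent pretraining prompts with the noisy linear query labels of Section 2. Suppose that*
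$$\frac{N\lambda^2}{\log|\mathcal U|+Pd\log(\beta d/\lambda)}\to\infty .$$
*Then every minimizer of $\frac1N\sum_{i\le N}(\langle F_\theta(C^i),x_q^i\rangle-y_q^i)^2+\lambda\Omega(\theta)$ is a near-minimizer, so Theorems 1–3 apply to it.*

The self token is essential. If it is masked, the output lies in $\gamma$ times the convex hull of the memory tokens. Assumption 1 gives $\mathbb E\max_{k\ge1}|\langle m_k,w\rangle|\to0$ for a novel task. Every masked model therefore has OOD risk at least $1-o(1)$.

## 4 Examples

**Linear Regression.** Let $w\sim\mathcal N(0,\Sigma/d)$, where $\operatorname{tr}\Sigma=d$ and the eigenvalues of $\Sigma$ lie between two positive constants. The context is $C=(X,y)$ with $y=Xw+\sigma\epsilon$. Here $X\in\mathbb R^{T\times d}$ and $\epsilon\in\mathbb R^T$ have independent standard Gaussian entries, $\sigma>0$ is fixed, and $T/d\to\tau\in(0,\infty)$.

As encoders take $u=v_L/\|v_L\|$ (a fixed unit vector if $v_L=0$), where
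$$v_0=0,\qquad v_{l+1}=a_lv_l+\tfrac1d\,\Gamma_lX^\top(y-Xv_l). \tag{2}$$
The first step is, up to scale, the linear-attention estimate used in [FS]. Deep linear attention implements iterations of this kind (von Oswald et al., 2023; Ahn et al., 2023).

**Proposition 1.** *Let $\beta=o(d)$, and suppose that the Bayes risk converges. Then Assumption 1 holds. For $\Sigma=I$, the Bayes risk converges to*
$$\Delta=\tfrac12\Big(1-\tau-\sigma^2+\sqrt{(1-\tau-\sigma^2)^2+4\sigma^2}\Big).$$
*Assumption 2 holds for the class (2) with $L\to\infty$ in each of the following cases.*

1. *The $a_l$ and the entries of $\Gamma_l$ range over $d^{-2}\mathbb Z\cap[-1,1]$, and $Ld^2\log d=o(M)$.*
2. *$\Sigma=I$ and $\Gamma_l=\eta_lI$, the scalars $a_l,\eta_l$ range over $L^{-1}\mathbb Z\cap[-1,1]$, and $L\log L=o(M)$.*

With $\beta=\sqrt d$, Theorem 1 allows $M$, $P$ and $1/\lambda$ to be as large as $e^{o(\sqrt d)}$. In the second case the pool may also grow arbitrarily slowly.

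For example, take $\Sigma=I$, $\tau=1$ and $\sigma^2=1/2$. Ridge regression has limiting ID and OOD risks $(1/2,1/2)$, while the trained model has $(0,1/2)$. If also $\lambda=o(\beta^{-2})$, the attention paid to the self token on pretraining prompts tends to zero (Lemma 8). The model then performs ridge regression through a path that it leaves asymptotically unused on its training distribution.

**Markov Chains.** Let $Q$ be a transition matrix on $V$ states whose rows are independent $\mathrm{Dir}(\nu,\dots,\nu)$, with $\nu>0$ fixed. Put $d=V^2$ and $w=\sqrt\nu\,(Q-\mathbf 1\mathbf 1^\top/V)$. The context is a trajectory of $T$ transitions from a uniform start, with $T/d\to\tau\in(0,\infty)$.

At a fresh uniform state $s$, the model predicts the next-state distribution by $\mathbf 1/V+F_s/\sqrt\nu$, where $F_s$ is row $s$ of $F$. Its excess Brier loss is $\|F-w\|^2/(\nu V)$.

**Proposition 2.** *If $\beta=o(V^{1/10})$, then Assumption 1 holds with $\Delta=\nu/(\nu+\tau)$. Assumption 2 holds for any class with $\log|\mathcal U|=o(M)$ that contains the add-$\nu$ estimate of $Q$, centered and normalized.*

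## 5 Conclusion

In the memory-token model, complete memorization and Bayes-optimal learning coexist, and weight decay on the memory is what selects the optimal learner. This gives a task-level analogue of benign minimum-norm interpolation in which both risks are asymptotically optimal.

Three questions remain open. The first is whether gradient descent finds these minimizers. The second is whether the norm bound on the tokens can be removed under the same penalty; Remark 1 removes it for a different penalty. The third is what survives with freely trained query and key matrices, which can lower the self token's score and so evade the inequality behind our proofs.

## A Related Work

**Retrieval and Learning.** Our question, and the analogy with sample-level benign overfitting (Bartlett et al., 2020), come from [FS]. That paper builds on the linear-attention asymptotics of Lu et al. (2025). Gu et al. (2026) give replica predictions for both risks with single-index tasks, and Lin & Lee (2024) study both modes for a Bayes predictor with a mixture prior.

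Turnbull & Simon (2026) find that kernel machines lose OOD accuracy as they fit higher-degree parts of the memorizing rule. Cagnetta & Christensen (2026) find a similar crossover in a topic model. Overfitting is also found to be harmful in denoising score matching, where many noisy observations likewise share one target (Farghly et al., 2026; Urfin et al., 2026). Frei & Vardi (2025) treat a different phenomenon, the fitting of label noise inside a prompt. We know of no earlier theorem in which pretraining on a uniform finite pool attains both Bayes risks when these differ.

**Architecture and Mechanism.** Learned tokens that share a softmax with the input are due to Sukhbaatar et al. (2019), and softmax lookup with tied keys and values to Ramsauer et al. (2021). Kitaev et al. (2020) noted that tying queries to keys makes a token attend to itself, and masked that score. Our argument depends on keeping it.

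Chan et al. (2025) and Nguyen & Reddy (2025) analyze models with separate in-context and in-weights components. Singh et al. (2023) observed that weight decay can make ICL persist, and Singh et al. (2025) observed that the two strategies share circuits. The idea that separating training classes produces features useful on new classes appears in Galanti et al. (2022).

## B Overview of Theory

Constants $K$, $c$ and those hidden in $O(\cdot)$ do not depend on $d$ or $\theta$. Vectors $v_i$ are *$\kappa$-orthonormal* if $|\langle v_i,v_j\rangle-\delta_{ij}|\le\kappa$ for all $i,j$.

Assumption 1 gives $\langle v,\hat w\rangle\simeq0$ uniformly, $\langle\hat w,\xi\rangle\simeq0$ and $\|\xi\|^2\simeq\Delta$. The moment bound then gives $\mathbb E\|\hat w\|^2\to\rho^2$ and $\mathbb E\|\xi\|^2\to\Delta$.

By (1), a negligible sequence remains negligible when multiplied by a polynomial in $d,M,P$. Hence, for each fixed $\kappa>0$, the pool is $\kappa$-orthonormal with probability tending to one. We may thus assume $\|w_j\|\le2$ for all $j$. Also $\|F_\theta\|\le R^2$ always.

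Define the correlations
$$r(u)=\mathbb E_{w,C}\langle u(C),w\rangle,\qquad r_M(u)=\frac1M\sum_j\mathbb E_{C\mid w_j}\langle u(C),w_j\rangle .$$
Appendix C shows that if $r_M(\hat u)\to\rho$, then the gain determines the OOD risk. Appendix D bounds $\min J$ from above. Appendices E–G supply matching lower bounds, which force $r_M(\hat u)\to\rho$ and identify the gain. Each of these arguments uses the following inequality.

**Lemma 1** (Self-Token Inequality). *For a unit vector $z$, let $S(z)=\max_{0\le k\le P}\langle z,m_k\rangle$. Then*
$$\langle z,A(z)\rangle\ \ge\ S(z)-\frac{\log(P+1)}\beta\ \ge\ 1-o(1).$$

*Proof.* By the definition of $p_k$,
$$\beta\langle z,A(z)\rangle=\log\sum_ke^{\beta\langle z,m_k\rangle}+\sum_kp_k\log p_k .$$
The first term is at least $\beta S(z)$, and the second is at least $-\log(P+1)$. The self token gives $S(z)\ge1$. ∎

## C From the Pool to Novel Tasks

**Lemma 2.** *For uniformly bounded functions $(\phi_u)_{u\in\mathcal U}$,*
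$$\max_u\Big|\frac1M\sum_j\phi_u(w_j)-\mathbb E\phi_u(w)\Big|\xrightarrow{\mathbb P}0 .$$
*In particular, $\max_u|r_M(u)-r(u)|\xrightarrow{\mathbb P}0$ and $\max_ur_M(u)\le\rho+o_{\mathbb P}(1)$.*

*Proof.* By Hoeffding's inequality, a deviation above $\delta$ has probability at most $2|\mathcal U|e^{-cM\delta^2}\to0$. Apply this to $\phi_u(w)=\mathbf 1\{\|w\|\le2\}\,\mathbb E_{C\mid w}\langle u(C),w\rangle$. The truncation changes $r(u)$ by $o(1)$. Finally, $r(u)=\mathbb E\langle u,\hat w\rangle\le\mathbb E\|\hat w\|\to\rho$. ∎

**Lemma 3** (OOD Risk). *If $r_M(\hat u)\ge\rho-o_{\mathbb P}(1)$ and $\hat\gamma\xrightarrow{\mathbb P}\gamma_\infty$, then*
$$\mathcal L_{\rm OOD}(\hat\theta)\xrightarrow{\mathbb P}\Delta+(\rho-\gamma_\infty)^2 .$$

*Proof.* Fix any $\theta$, and take expectations over a novel task. Expanding the square gives
$$D(u):=\mathbb E\|u-\hat w/\rho\|^2=2\big(\rho-r(u)\big)/\rho+o(1).$$
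Consider the event that $\|u-\hat w/\rho\|\le1/(4R)$ and $\max_{k\ge1}|\langle\hat w,m_k\rangle|\le\rho/4$. It fails with probability at most $16R^2D(u)+o(1)$.

On this event every memory score is at most $1/2$, so $\|A(u)-u\|\le2RPe^{-\beta/2}=o(1)$. Off the event, $\|A(u)-u\|\le2R$. Therefore, uniformly in $\theta$,
$$\mathbb E\|F_\theta-\gamma\hat w/\rho\|^2\le K\,D(u)+o(1).$$
Lemma 2 gives $D(\hat u)\xrightarrow{\mathbb P}0$. The claim follows from $\mathcal L_{\rm OOD}=\mathbb E\|\xi\|^2+\mathbb E\|F_\theta-\hat w\|^2$. ∎

## D A Reference Model

Fix $s\in(1,\rho R)$. Let $\theta_s$ have encoder $u^\star$, gain $\gamma=\rho/s$, and tokens $m_j=w_j/\gamma$ for $j\le\min(P,M)$. All other tokens are zero. With probability tending to one this is an admissible parameter, and $\Omega(\theta_s)\le s^2/\rho^2+o_{\mathbb P}(1)$.

**Lemma 4.** *If $P\ge M$, then $\mathcal L_{\rm ID}(\theta_s)=o_{\mathbb P}(e^{-2\beta(s'-1)})$ for every $s'\in(1,s)$. If $P/M\to\alpha<1$, then*
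$$\mathcal L_{\rm ID}(\theta_s)\xrightarrow{\mathbb P}(1-\alpha)\big(\Delta+(\rho-\rho/s)^2\big).$$

*Proof.* Draw one context $C_j$ for each task. The assumptions give $\langle u^\star(C_j),w_j\rangle\simeq\rho$. By independence, $\langle u^\star(C_j),w_i\rangle\simeq0$ for $i\ne j$.

Fix $s''\in(s',s)$. Outside an event of negligible probability, every stored task gives its own token a score of at least $s''$, and all other memory scores are at most $1/2$. For a stored task it follows that
$$\|F(C_j)-w_j\|=\gamma\|A(u^\star(C_j))-m_j\|\le2RP\,e^{-\beta(s''-1)} .$$
By Markov's inequality, the conditional probability of the exceptional event given the pool is $o_{\mathbb P}(e^{-K\beta})$ for every $K$. The loss is bounded, so the first claim follows.

For a task that is not stored, the same event gives $F(C_j)=\gamma u^\star(C_j)+o(1)$. Moreover,
$$\|\gamma u^\star(C_j)-w_j\|^2\simeq1-2\gamma\rho+\gamma^2=\Delta+(\rho-\gamma)^2 .$$
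Averaging over tasks proves the second claim. ∎

Suppose now that $P\ge M$, $\log(1/\lambda)/\beta\to t\ge0$ and $R>(1+t/2)/\rho$. For any fixed $s\in(1+t/2,\rho R)$, Lemma 4 gives $\mathcal L_{\rm ID}(\theta_s)=o_{\mathbb P}(\lambda)$. Compare $\hat\theta$ with $\theta_s$ and let $s$ decrease to $1+t/2$. This yields
$$\mathcal L_{\rm ID}(\hat\theta)=O_{\mathbb P}(\lambda),\qquad\Omega(\hat\theta)\le\frac{(1+t/2)^2}{\rho^2}+o_{\mathbb P}(1). \tag{3}$$

## E Proofs for the Overparameterized Regime

**Lemma 5** (Cost of Retrieval). *If $\mathcal L_{\rm ID}(\hat\theta)\xrightarrow{\mathbb P}0$, then*
$$1/R-o_{\mathbb P}(1)\le\hat\gamma\le r_M(\hat u)+o_{\mathbb P}(1),\qquad\hat\gamma^2\,\Omega(\hat\theta)\ge1-o_{\mathbb P}(1).$$

*Proof.* Write $\varepsilon=\mathcal L_{\rm ID}(\hat\theta)$. By Lemma 1, for every context of task $j$,
$$\hat\gamma-o(1)\le\langle\hat u(C),F(C)\rangle\le\langle\hat u(C),w_j\rangle+\|F(C)-w_j\| . \tag{4}$$
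Averaging gives $\hat\gamma\le r_M(\hat u)+\sqrt\varepsilon+o(1)$. In particular, $\hat\gamma\le\rho+o_{\mathbb P}(1)$ by Lemma 2.

All but a fraction $\sqrt\varepsilon$ of the tasks have risk at most $\sqrt\varepsilon$. Each such task has a context with $\|F(C)-w_j\|\le\varepsilon^{1/4}$. For this context $\langle F(C),w_j\rangle\ge1-\delta$, where $\delta=o_{\mathbb P}(1)$ does not depend on $j$.

This inner product is a convex combination of $\hat\gamma\langle\hat u(C),w_j\rangle$ and the numbers $\hat\gamma\langle m_k,w_j\rangle$ with $k\ge1$. The first is at most $\rho+o_{\mathbb P}(1)$, and $\rho<1$. So, with probability tending to one, each such task has a memory token $k(j)$ with
$$\hat\gamma\langle m_{k(j)},w_j\rangle\ge1-\delta .$$
This gives $\hat\gamma\ge1/R-o_{\mathbb P}(1)$ and $\langle m_{k(j)},w_j\rangle>1/2$.

One token may serve several tasks. However, Lemma 9 with $\eta=1/2$ gives, for all $k$ at once,
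$$\sum_{j:\,k(j)=k}\langle m_k,w_j\rangle^2\le(1+o_{\mathbb P}(1))\|m_k\|^2 .$$
Summing over $k$ proves the bound on $\Omega$. ∎

**Proof of Theorem 1.** By (3) with $t=0$, the ID risk vanishes and $\Omega(\hat\theta)\le\rho^{-2}+o_{\mathbb P}(1)$. Lemmas 5 and 2 then give
$$\rho-o_{\mathbb P}(1)\le\hat\gamma\le r_M(\hat u)+o_{\mathbb P}(1)\le\rho+o_{\mathbb P}(1).$$
Apply Lemma 3 with $\gamma_\infty=\rho$. ∎

**Remark 1.** If $\Omega$ is replaced by $\max_{k\ge1}\|m_k\|^2$, Theorem 1 needs no upper bound on the tokens or the gain. Comparison with $\theta_s$ bounds every token norm by $1/\rho+o_{\mathbb P}(1)$, and Lemma 1 bounds the gain. A single token $k(j)$ from the proof of Lemma 5 then gives $\hat\gamma\ge\rho-o_{\mathbb P}(1)$.

## F Proofs for the Underparameterized Regime

Draw a fresh context $C_j$ for each task, with posterior mean $\hat w_j$ and residual $\xi_j$. Put $e_j=\hat w_j/\rho$ and $f_j=\xi_j/\sqrt\Delta$, so that $w_j=\rho e_j+\sqrt\Delta f_j$.

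**Lemma 6.** *Fix $\kappa>0$. With probability tending to one, both of the following hold.*

1. *The $2M$ vectors $e_j,f_j$ are $\kappa$-orthonormal.*
2. *For every $u\in\mathcal U$ there is a set $I_u$ of at least $(1-\kappa)M$ indices such that $|\langle u(C_j),f_i\rangle|\le\kappa$ for all $i,j\in I_u$, and $|\langle u(C_j),e_i\rangle|\le\kappa$ for all distinct $i,j\in I_u$.*

*Proof.* The first statement follows from Assumption 1, the independence of the pairs $(w_j,C_j)$, and a union bound.

For the second, fix $u$. Join $i$ and $j$ by an edge if a required inequality involving them fails, allowing loops when $i=j$. Each edge has probability at most $q$, where $q$ is negligible and does not depend on $u$. Vertex-disjoint edges occur independently.

Let $n=\lceil\kappa M/2\rceil$. The probability that some $u$ has $n$ vertex-disjoint edges is at most $|\mathcal U|(M^2q)^n\to0$. Otherwise, for each $u$, a maximal family of disjoint edges covers fewer than $\kappa M$ vertices. Let $I_u$ consist of the uncovered vertices. ∎

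**Lemma 7** (Capacity). *Let $P/M\to\alpha<1$. With error terms that are uniform over all $\theta$,*
$$\mathcal L_{\rm ID}(\theta)\ge(1-\alpha)\Delta+\big(\gamma-r_M(u)\big)_+^2-o_{\mathbb P}(1), \tag{5}$$
$$\mathcal L_{\rm ID}(\theta)\ge(1-\alpha)\big(\Delta+(\rho-\gamma)_+^2\big)-o_{\mathbb P}(1). \tag{6}$$

*Proof.* Work on the event of Lemma 6, and fix $\theta$. Write $u_j=u(C_j)$, $q_{jk}=\gamma p_k(u_j)$ and
$$E_j=F_\theta(C_j)-w_j=\sum_{k\ge1}q_{jk}m_k-(w_j-q_{j0}u_j).$$
Below, $\psi(\kappa)$ denotes quantities that tend to zero with $\kappa$ and do not depend on $d$ or $\theta$.

*Proof of (5).* Let $E_j'=E_j-\langle E_j,u_j\rangle u_j$. For $i,j\in I_u$,
$$\langle E'_j,f_i\rangle=\sum_{k\ge1}q_{jk}\langle m_k,f_i\rangle-\sqrt\Delta\,\delta_{ij}+O(\kappa).$$
Lemma 10 gives $\sum_{j\in I_u}\|E_j'\|^2\ge\Delta(|I_u|-P)-M\psi(\kappa)$. Lemma 1 gives $\langle E_j,u_j\rangle\ge\gamma-\langle u_j,w_j\rangle-o(1)$ for every $j$. By Pythagoras,
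$$\frac1M\sum_j\|E_j\|^2\ge(1-\alpha)\Delta+\frac1M\sum_j\big(\gamma-\langle u_j,w_j\rangle\big)_+^2-\psi(\kappa)-o(1).$$
Take expectations over the contexts, given the pool. All terms are bounded. The exceptional event does not depend on $\theta$, and its conditional probability is $o_{\mathbb P}(1)$. Jensen's inequality, followed by $\kappa\to0$, gives (5).

*Proof of (6).* By (5) we may assume $\gamma<\rho$. Set
$$b=\sqrt{\Delta+(\rho-\gamma)^2},\qquad v_j=\big((\rho-\gamma)e_j+\sqrt\Delta f_j\big)/b .$$
These vectors are $2\kappa$-orthonormal. For distinct $i,j\in I_u$ we have $\langle w_j-q_{j0}u_j,v_i\rangle=O(\kappa)$. For $j\in I_u$, the bounds $0\le q_{j0}\le\gamma$ and $\langle u_j,e_j\rangle\le1+\kappa$ give
$$\langle w_j-q_{j0}u_j,v_j\rangle\ge\frac{\rho(\rho-\gamma)+\Delta-\gamma(\rho-\gamma)}b-O(\kappa)=b-O(\kappa).$$
Apply Lemma 10 with $b_j$ equal to the larger of $b$ and this inner product. It gives $\sum_j\|E_j\|^2\ge b^2(|I_u|-P)-M\psi(\kappa)$. Take conditional expectations and let $\kappa\to0$ as before. ∎

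**Proof of Theorem 2.** Compare $\hat\theta$ with $\theta_s$ and let $s$ decrease to $1$. Since $\lambda\to0$, Lemma 4 gives $\mathcal L_{\rm ID}(\hat\theta)\le(1-\alpha)\Delta+o_{\mathbb P}(1)$.

Inequality (5) gives the matching lower bound and shows that $\hat\gamma\le r_M(\hat u)+o_{\mathbb P}(1)$. Since $\alpha<1$, inequality (6) shows that $\hat\gamma\ge\rho-o_{\mathbb P}(1)$. By Lemma 2, both $\hat\gamma$ and $r_M(\hat u)$ tend to $\rho$. Lemma 3 completes the proof. ∎

## G Proofs for Exponentially Small Decay

The main point is that the memory tokens cannot cancel the noise carried by the self token.

**Lemma 8.** *In the regression family, suppose that $\mathcal L_{\rm ID}(\hat\theta)=O_{\mathbb P}(\lambda)$. Let $C$ be a fresh context from a uniformly chosen pool task. Then $p_0(\hat u(C))=O_{\mathbb P}(\beta\sqrt\lambda)$.*

*Proof.* We first show that an informative encoder must be noisy. Draw $w$ from the prior, and draw two conditionally independent contexts $C=(X,\,Xw+\sigma\epsilon)$ and $C'$. Define
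$$\zeta=w-\frac{\Sigma X^\top\epsilon}{\sigma d}.$$
Given $X$, the Gaussian vectors $\zeta$ and $y=Xw+\sigma\epsilon$ have zero cross-covariance, so they are independent.

With probability tending to one, $\|X\|_{\rm op}=O(\sqrt d)$. The conditional covariances of $\zeta$ and $\zeta-w$ then have operator norm $O(1/d)$. Hence $\|\zeta\|\le K_0$ with probability tending to one, for a constant $K_0$. Also $\langle u(C),\zeta\rangle\to0$ in probability. Since $\epsilon$ is independent of $(X,C')$, we likewise have $\langle u(C'),\zeta-w\rangle\to0$. Thus
$$\langle u(C')-u(C),\zeta\rangle=\langle u(C'),w\rangle+o_{\mathbb P}(1),$$
with tail bounds that do not depend on $u$. It follows that the events
$$B_u=\Big\{\langle u(C'),w\rangle\ge\tfrac1{2R},\quad\|u(C)-u(C')\|\le\tfrac1{4RK_0}\Big\}$$
satisfy $\max_u\mathbb P(B_u)\to0$.

Apply Lemma 2 to $\phi_u(w)=\mathbb P(B_u\mid w)$. It shows that $B_{\hat u}$ also has vanishing probability when $w$ is a uniformly chosen pool task.

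For such a task, both $F(C)$ and $F(C')$ are within $O_{\mathbb P}(\sqrt\lambda)$ of $w$. Inequality (4) and Lemma 5 give $\langle\hat u(C'),w\rangle\ge1/R-o_{\mathbb P}(1)$. So $\|\hat u(C)-\hat u(C')\|>1/(4RK_0)$ with probability tending to one. On this event, for large $d$, Lemma 11 gives
$$p_0(\hat u(C))\le e^2\beta R\,\frac{\|F(C)-F(C')\|}{\hat\gamma}=O_{\mathbb P}(\beta\sqrt\lambda).\qquad∎$$

**Proof of Theorem 3.** Put $s=1+t/2$. By (3) and Lemma 5, the ID risk vanishes and $s\hat\gamma\ge\rho-o_{\mathbb P}(1)$.

Let $z=\hat u(C)$ for a fresh context from a uniformly chosen pool task $w$. Since $p_0(z)\ge e^{\beta(1-S(z))}/(P+1)$, Lemma 8 implies $S(z)\ge s-o_{\mathbb P}(1)$. Lemma 1 then gives
$$\langle z,w\rangle=\langle z,F(C)\rangle+o_{\mathbb P}(1)\ge s\hat\gamma-o_{\mathbb P}(1).$$
These variables are bounded, so averaging gives $r_M(\hat u)\ge s\hat\gamma-o_{\mathbb P}(1)$. Together with Lemma 2, this shows that $r_M(\hat u)\to\rho$ and $\hat\gamma\to\rho/s$ in probability. Apply Lemma 3, noting that $\rho-\rho/s=\rho t/(2+t)$. ∎

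## H Proofs for Finite Data and the Examples

**Proof of Corollary 1.** Condition on the pool. Given a task and context, the prediction error is a centered Gaussian of bounded variance. Its square is therefore sub-exponential, uniformly in $\theta$.

Discretize the gain and each token at resolution $\varepsilon=\lambda/(\beta d^2)$. Together with the choice of encoder, this gives $e^{O(H)}$ parameters, where $H=\log|\mathcal U|+Pd\log(\beta d/\lambda)$. By Bernstein's inequality, the empirical loss on this set is uniformly within $O_{\mathbb P}(\sqrt{H/N})=o_{\mathbb P}(\lambda)$ of $\sigma^2+\mathcal L_{\rm ID}$.

Rounding a parameter changes $F_\theta$ by $O(\beta\varepsilon)$ at every context. It therefore changes each loss by $O_{\mathbb P}(d\beta\varepsilon)=o_{\mathbb P}(\lambda)$. So the empirical objective equals $\sigma^2+J$ up to a uniform error $o_{\mathbb P}(\lambda)$. ∎

**Proof of Proposition 1.** Given $X$, the vectors $w,\hat w,\xi$ are centered Gaussians with covariance at most $\Sigma/d$, and $\xi$ is independent of $y$. The linear forms in Assumption 1 thus have tails at most $2e^{-c\delta^2d}$. For $\delta\le1$, the squared norms obey the same bound around their conditional means.

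Put $B=X\Sigma^{1/2}/\sqrt d$ and $G=(B^\top B+\sigma^2I)^{-1}$. Then
$$\mathbb E[\|\xi\|^2\mid X]=g(X):=\frac{\sigma^2}d\operatorname{tr}(\Sigma G),\qquad\mathbb E[\|\hat w\|^2\mid X]=1-g(X)=\frac1d\operatorname{tr}(\Sigma B^\top BG).$$
The gradient of $g$ in $B$ is $-2\sigma^2BG\Sigma G/d$, which has Frobenius norm $O(d^{-1/2})$. So $g$ is $O(1/d)$-Lipschitz in $X$, and Gaussian concentration gives $g\simeq\Delta$.

With probability tending to one, $\|B\|_{\rm op}\le K$ and $\|B\|_F^2\ge cd$. Both $g$ and $1-g$ are then bounded below by a positive constant, so $0<\Delta<1$. This proves Assumption 1. For $\Sigma=I$, the Marchenko–Pastur law gives $\Delta^{-1}=1+\tau/(\sigma^2+\Delta)$, and hence the stated formula.

For Assumption 2, take $a_l=1-\eta\sigma^2$ and $\Gamma_l=\eta\Sigma$ in (2), with $\eta>0$ a small constant. The fixed point of this iteration is $(X^\top X+\sigma^2d\,\Sigma^{-1})^{-1}X^\top y=\hat w$.

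Outside an event of probability $e^{-cd}$, we have $\|X\|_{\rm op},\|y\|\le K\sqrt d$. There the iteration contracts by a factor $1-\eta\sigma^2$ in the norm $\|\Sigma^{-1/2}\cdot\|$. Rounding to either grid changes the weights by $o(1)$ in operator norm, and so changes every iterate by $o(1)$. Hence $\|v_L-\hat w\|\simeq0$. The two classes have $\log|\mathcal U|=O(Ld^2\log d)$ and $O(L\log L)$, respectively. ∎

**Proof of Proposition 2.** Let $n_{ss'}$ be the transition counts and $n_s$ their row sums. Given $C$, the rows of $Q$ are independent $\mathrm{Dir}(\nu+n_{s\cdot})$. Their means form the add-$\nu$ estimate $\hat Q$. The claim about encoders therefore follows once Assumption 1 is verified.

*Linear forms.* Let $q$ be Dirichlet with total parameter $a\ge\nu V$. Then $\langle v,q\rangle$ is the limit of a Pólya urn martingale whose $n$th increment is at most $2\|v\|/(a+n)$ in absolute value. By the Azuma–Hoeffding bound, it is sub-Gaussian with variance proxy $4\|v\|^2/(\nu V)$. Summing over rows, $\langle v,w\rangle$ and $\langle v(C),\xi\rangle$ have variance proxy $4/V$ for unit $v$.

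*Norms.* Put $h=V^{-9/10}$. Each entry of $Q$ is $\mathrm{Beta}(\nu,\nu(V-1))$, so the event $\max Q>h$ has negligible probability, at most $e^{-cV^{1/10}}$. By Markov's inequality, its conditional probability is at most $V^{-2}$ outside a negligible set of contexts. For the remaining contexts, $\max\hat Q\le2h$.

Given such a context, the variables $\|Q_s-\hat Q_s\|^2\,\mathbf 1\{\max Q_s\le h\}$ are independent and at most $3h$. The truncation changes the mean of their sum by $O(1/V)$. Hoeffding's inequality, with exponent $c\delta^2V^{4/5}$, gives
$$\|\xi\|^2-\nu\sum_s\frac{1-\|\hat Q_s\|^2}{\nu V+n_s+1}\simeq0 . \tag{7}$$
The same argument with an empty context gives $\|w\|\simeq1$. The fourth-moment bound follows because $\|w\|^2\le\nu V$ always.

*Visit counts.* Condition on a row $Q_s$ with entries at most $h$. In $(Q^2)_{ss'}=\sum_iQ_{si}Q_{is'}$, the terms with $i\ne s$ are independent and have means $Q_{si}/V$. After truncating $Q_{is'}$ at $h$, every term is at most $h^2=o(1/V)$. Hoeffding's inequality, with exponent $c\delta^2V^{3/5}$, gives $V(Q^2)_{ss'}\simeq1$ uniformly.

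Suppose all entries of $Q^2$ lie in $[(1-\delta)/V,(1+\delta)/V]$. The chain observed at even times then visits $s$ with conditional probability in this interval at each step, and the same holds at odd times. Chernoff's bound gives $n_s/V\simeq\tau$ uniformly in $s$.

Since $\|\hat Q_s\|^2\le2h$, equation (7) now gives $\|\xi\|^2\simeq\nu/(\nu+\tau)$. Finally,
$$\|\hat w\|^2=\|w\|^2-\|\xi\|^2-2\langle\hat w,\xi\rangle\simeq\frac{\tau}{\nu+\tau}.\qquad∎$$

## I Helper Lemmas

**Lemma 9** (Bessel Inequality for Large Coefficients). *Let $(v_i)$ be $\kappa$-orthonormal and $\|m\|\le R$. If $\eta>0$ and $\kappa(1+2R^2/\eta^2)\le1$, then*
$$\sum_{i:\,|\langle m,v_i\rangle|>\eta}\langle m,v_i\rangle^2\le\big(1+2\kappa R^2/\eta^2\big)\|m\|^2\le2R^2 .$$

*Proof.* The Gram matrix of any $n$ of the vectors has operator norm at most $1+\kappa n$. The corresponding squared coefficients therefore sum to at most $(1+\kappa n)\|m\|^2$.

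If $n=\lfloor2R^2/\eta^2\rfloor+1$ coefficients exceeded $\eta$ in absolute value, this would give $2R^2<n\eta^2\le2R^2$, a contradiction. So at most $2R^2/\eta^2$ do, and the same bound applied to them proves the claim. ∎

**Lemma 10** (Rank Bound). *Let $v_1,\dots,v_n$ be $\kappa$-orthonormal, and let $\|m_k\|\le R$ for $1\le k\le P$. Let $q_{jk}\ge0$ with $\sum_kq_{jk}\le R$, and let $0\le b\le b_j\le K$. Suppose that vectors $E_1,\dots,E_n$ satisfy*
$$\Big|\langle E_j,v_i\rangle-\sum_kq_{jk}\langle m_k,v_i\rangle+b_j\delta_{ij}\Big|\le\kappa\quad\text{for all }i,j .$$
*Then $\sum_j\|E_j\|^2\ge b^2(n-P)-n\psi(\kappa)$, where $\psi$ depends only on $R$ and $K$, and $\psi(\kappa)\to0$ as $\kappa\to0$.*

*Proof.* Since $n$ may exceed $d$, we cannot simply sum squared coefficients. We first truncate them at a suitable scale. Fix an integer $\ell\ge2$, put $\eta_a=\ell^{-a}$, and assume $\kappa\le\ell^{-2\ell-1}/(4R^2)$. It suffices to prove the bound with error $O(n/\sqrt\ell)$.

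*Choosing the scale.* Let $Z_{ki}=\langle m_k,v_i\rangle$. For $0\le a<\ell$, let $Z^{(a)}$ keep only the entries with absolute value in $(\eta_{a+1},\eta_a]$. Lemma 9 with $\eta=\eta_\ell$ gives $\sum_a\|Z^{(a)}_k\|^2\le2R^2$ for every row $k$. So some $a$ satisfies $\sum_{j,k}q_{jk}\|Z_k^{(a)}\|^2\le2R^3n/\ell$. Two applications of Cauchy–Schwarz give
$$\sum_j\|(qZ^{(a)})_j\|_2=O(n/\sqrt\ell). \tag{8}$$

*Using the rank.* Let $Z^+$ keep only the entries with absolute value above $\eta_a$, and set $Y=qZ^+-\operatorname{diag}(b_j)$. The kernel of $qZ^+$ has dimension at least $n-P$, and $\|Yx\|\ge b\|x\|$ on this kernel. Therefore
$$\|Y\|_F^2\ge b^2(n-P).$$
By Lemma 9, the rows of $Y$ satisfy $\|Y_j\|_2=O(1)$ and $\|Y_j\|_1=O(1/\eta_a)$.

*Returning to $E_j$.* Put $h_j=\sum_iY_{ji}v_i$. Then
$$\|h_j\|^2\le\|Y_j\|_2^2+\kappa\|Y_j\|_1^2=\|Y_j\|_2^2+O(1/\ell).$$
The entries of $Z-Z^+-Z^{(a)}$ are at most $\eta_{a+1}$ in absolute value, so
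$$\langle E_j,h_j\rangle\ge\|Y_j\|_2^2-\|Y_j\|_2\|(qZ^{(a)})_j\|_2-\|Y_j\|_1(R\eta_{a+1}+\kappa).$$
The last term is $O(1/\ell)$. Sum the inequality $\|E_j\|^2\ge2\langle E_j,h_j\rangle-\|h_j\|^2$ over $j$ and use (8). This gives $\sum_j\|E_j\|^2\ge\|Y\|_F^2-O(n/\sqrt\ell)$. ∎

**Lemma 11** (Monotonicity of Attention). *For unit vectors $z,z'$,*
$$\|A(z)-A(z')\|\ge e^{-2}\,p_0(z)\,\min\{\|z-z'\|,\ 1/(\beta R)\}.$$

*Proof.* Define $g_0(x)=(1+\|x\|^2)/2$ and $g_k(x)=\langle x,m_k\rangle$ for $k\ge1$. Let $\Psi=\beta^{-1}\log\sum_ke^{\beta g_k}$, with softmax weights $\pi_k(x)$. On the unit sphere, $\pi_k=p_k$ and $\nabla\Psi=A$. Everywhere,
$$\nabla^2\Psi=\pi_0I+\beta\operatorname{Cov}_{k\sim\pi}(\nabla g_k)\succeq\pi_0I .$$
On the unit ball, $\log\pi_0$ is $2\beta R$-Lipschitz. So $\pi_0\ge e^{-2}p_0(z)$ on the initial part of the segment from $z$ to $z'$ of length $\min\{\|z-z'\|,1/(\beta R)\}$. Integrating the second directional derivative of $\Psi$ along the whole segment proves the claim. ∎
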